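# Relay Selection by Greedy Stable Matching: The Limits of Optimistic Indices and the Power of Selection Counts

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the relay selection scheme of Li, Liu, Yan, Han and Guan, each of $M$ users computes an index for each of $K\ge M$ relays, and back-off timers produce the greedy matching of these indices. We ask how far the scheme can be improved by changing only the index. An index may be any function, common to all user-relay pairs, of the pair's empirical mean, its selection count, the time and its private randomness. First, if the index is *optimistic*, meaning nonincreasing in the count, it earns at most a fraction $1/2+O(M^{-1/3})$ of the maximum-weight matching on one fixed instance. The original UCB index is therefore asymptotically best possible in this class. Second, without optimism the barrier disappears. For a known horizon $n$, we construct an index with regret $K^{O(1)}\Delta^{-17}\ln n$ whenever the best matching is unique with unknown gap $\Delta$. A variant has regret $K^{O(1)}n^{34/35}\ln n$ on every instance. The construction makes the selection counts themselves solve the assignment problem. Its constants are large, and it is an existence result.

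**INDEX TERMS** Multi-user multi-armed bandit, greedy matching, index policy, lower bound, relay selection.

## I. INTRODUCTION

Underwater acoustic sensor networks must assign relays to sources without reliable channel information and with little signalling. Li *et al.* [1] proposed an economical solution, DSMU-MAB, and a discounted variant, DSMU-rMAB. Each user-relay pair converts a UCB index into a back-off time. When a timer expires and both ends are free, the user claims the relay. A slot then needs only $M$ announcements.

Two features restrict this design.

1) The timers compute a greedy matching, whose weight can be half the maximum.
2) An index sees only the statistics of its own pair. It receives no prices and no information about competing users.

In the experiments of [1], DSMU-MAB nevertheless comes close to the centralized Hungarian scheme. We ask whether some choice of index makes the throughput close to optimal on every instance. Our contributions concern indices that are common to all pairs and use independent private randomness.

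- We prove that no optimistic index guarantees more than $1/2+O(M^{-1/3})$ of the optimal throughput. The index may be randomized, discounted and time-varying, and may depend arbitrarily on the empirical mean.
- We construct a non-optimistic index that, for a known horizon, has logarithmic regret against the maximum-weight matching whenever that matching is unique. A variant has sublinear regret on all instances. The dependence on $K$ is polynomial, and the matching rule and messages are those of [1].

Section II reviews related work and Section III gives the model. Sections IV and V prove the two results. Section VI discusses overhead and limitations, and Section VII concludes.

## II. RELATED WORK

Combinatorial bandit policies that use an approximate oracle are normally compared with a weakened benchmark. Chen *et al.* [2] use a fraction of the optimum, which is $1/2$ for greedy matching. Lin *et al.* [3] use the greedy solution, and Liu *et al.* [4] use a stable matching. We keep the greedy oracle and compare with the optimum itself.

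The closest lower bound is due to Dyer and Frieze [5], who showed that a uniformly random edge order has asymptotic ratio $1/2$. We use the bipartite form of their example. Joo *et al.* [6] studied related limits of longest-queue-first scheduling. Theorem 1 treats all optimistic rules at once, although their orders depend on the history.

On the positive side, one-shot greedy matching reaches $1-1/e$ [7] and $0.659$ [8] when the edges at a vertex share a random perturbation. We reach $1-o(1)$ over repeated slots with no shared randomness. Adaptive CSMA [9] approaches optimal schedules by letting links hold the medium. BEACON [10] has much smaller regret than our construction, but it sends estimates to a leader that solves the assignment problem. These schemes use state or signalling that our indices lack. Gore and Kalyanakrishnan [11] study a different restriction, namely single-player indices that ignore time and change only when their arm is pulled.

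We borrow exact regularization of linear programs [12], the incremental subgradient method [13] and the isolation lemma [14]. To our knowledge, running such a method inside the selection counts, through the linear response of random greedy matching, is new.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

There are $M$ users, $K$ relays and $n$ slots, with $2\le M\le K\le n$. A selected pair $e=(m,k)$ yields an independent reward in $[0,1]$ from a fixed distribution with mean $\theta_e$. An *assignment* gives distinct relays to all users, and we identify it with a 0/1 matrix. If $A(t)$ is the assignment in slot $t$, the regret is

$$\mathfrak R(n)=n\,\mathrm{OPT}-\mathbb E\sum_{t=1}^n\langle\theta,A(t)\rangle,\qquad \mathrm{OPT}=\max_A\langle\theta,A\rangle .$$

The *gap* $\Delta$ is the difference in value between the best and second-best assignments. Matrix norms are Frobenius norms.

For a discount factor $\gamma\in(0,1]$, let

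$$\nu_e(t)=\sum_{s<t}\gamma^{t-1-s}A_e(s),$$

and let $\hat\theta_e$ be the correspondingly weighted mean of the observed rewards. For $\gamma=1$ these are the ordinary count and mean.

*Definition 1:* An *index policy* selects every pair once in the first $K$ slots. In each later slot $t$, pair $e$ has index

$$I_e=F_t(\hat\theta_e,\nu_e,\omega_e).$$

The seeds $\omega_e$ are i.i.d. and may contain both persistent and fresh coins. The function $F_t$ is defined for all real $\nu>0$. It may depend on $M,K,n,\gamma$, but not on $e$. Pairs are scanned in decreasing order of index, with ties broken by fresh independent uniform variables. A pair is selected if its user and relay are both free.

*Definition 2:* The policy is *optimistic in slot $t$* if $F_t$ is nonincreasing in $\nu$.

Both algorithms of [1] are index policies that are optimistic in every slot after initialization.

## IV. A ONE-HALF BARRIER FOR OPTIMISTIC INDICES

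Let $h=\lfloor M/2\rfloor$. The *core* pairs are $(i,j)$ with $i,j\le h$. The *outer* pairs are of two kinds, $(i,h+i)$ and $(h+j,j)$, again with $i,j\le h$. Core and outer pairs always pay 1, and all other pairs pay 0. Thus $\mathrm{OPT}=2h$.

*Theorem 1:* On this instance, every index policy that is optimistic in $n'$ of the slots $K+1,\dots,n$ satisfies

$$\mathfrak R(n)\ge n'h-O(nM^{2/3}),$$

with an absolute implied constant. If it is optimistic in all of these slots, its expected reward is at most $(1/2+O(M^{-1/3}))\,n\,\mathrm{OPT}$.

*Proof:* We may assume that $h$ exceeds a suitable constant. An assignment with $p_1$ and $p_2$ outer pairs of the two kinds has at most $h-\max(p_1,p_2)$ core pairs. Its reward is therefore at most

$$h+\min(p_1,p_2). \tag{1}$$

Set

$$r=\lceil h^{1/3}\rceil,\quad d=\lceil h^{2/3}\rceil,\quad \Gamma=\min\{n,1/(1-\gamma)\},\quad \nu^\circ=\gamma^r\Gamma/r,$$

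where $\Gamma=n$ if $\gamma=1$. Call a pair *heavy* when $\nu_e>\nu^\circ$, and *light* otherwise.

*Each user has at most $2r$ heavy pairs.* At most $r$ of its pairs were selected in the last $r$ slots. The counts of its other pairs sum to at most $\gamma^r\Gamma$, so at most $r$ of those are heavy.

*Each pair is selected while light at most $10n/r$ times.* Divide time into windows of length $T=r+\lfloor\Gamma/2\rfloor$. Bernoulli's inequality gives $\gamma^T\ge\gamma^r/2$. If the pair is light at its $j$th selection in a window, then $(j-1)\gamma^T\le\nu^\circ$. Hence $j\le1+2\Gamma/r\le4T/r$. Summing over windows gives at most $4(n+T)/r\le10n/r$.

Now fix an optimistic slot $t$. For the pairs that pay 1, consider the values $F_t(1,\nu^\circ,\omega_e)$, refined by the tie-breakers. They are i.i.d. and have no atoms. Call $e$ *early* if its value lies in the top fraction $p=4r/d$ of their distribution. By optimism, every light early pair is scanned before every heavy pair that pays 1 and is not early.

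Any $d$ core users and $d$ core relays span $4rd$ early pairs in expectation. By the Chernoff and union bounds, every such block has more than $2rd$ early pairs, except with probability

$$h^{2d}e^{-rd/2}\le1/h.$$

A block has at most $2rd$ heavy pairs. So, outside this exceptional event, every block contains a light early pair, however the counts depend on the seeds.

Suppose that the assignment then contained $d$ heavy, non-early outer pairs of each kind. Their core endpoints span a block, which contains a light early pair $(i,j)$. This pair is scanned before both $(i,h+i)$ and $(h+j,j)$. Both of its ends are then free, so it is selected, a contradiction.

Hence $\min(p_1,p_2)$ is at most $d$, plus the number of early outer pairs, plus the number $N_t$ of light outer pairs selected. By (1), the expected reward in slot $t$ is at most

$$h+d+2hp+1+\mathbb EN_t=h+O(h^{2/3})+\mathbb EN_t.$$

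Since $\sum_tN_t\le20hn/r$ and the other slots have nonnegative regret, the first claim follows. The second follows because initialization earns $h^2+2h\le Kh$. ∎

The ratio $1/2$ is attained by DSMU-MAB, by the standard argument of [2]. The greedy matching has at least half the maximum total index. When all confidence intervals hold, its mean reward is thus at least $\mathrm{OPT}/2$ minus twice its exploration bonuses, and these bonuses total $O(M\sqrt{Kn\ln n})$.

Theorem 1 also shows that the logarithmic bound in [1, Theorem 1] cannot hold in general when the benchmark is the maximum-weight matching. No optimistic change of the index repairs it.

## V. COUNT STEERING: AN INDEX THAT FINDS THE OPTIMAL MATCHING

From now on $\gamma=1$. The idea is simplest when $K=M$. If all indices are pure noise, the greedy assignment is uniform. If each pair also jumps to the front with a small probability proportional to $g_e$, then to first order the counts drift along $g$ with its row and column means removed. This is the projection needed for gradient ascent on the assignment polytope. The counts can therefore store and update a fractional assignment.

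Two further difficulties remain. When $K>M$, pairs must detect overloaded relays. Also, they must stop together without knowing $\Delta$.

### A. LINEAR RESPONSE OF GREEDY MATCHING

Let $J$ be the all-ones matrix. Let $H$ be the space of $M\times K$ matrices with zero row sums, and also zero column sums if $K=M$. Let $P$ be the orthogonal projection onto $H$, and $C$ the orthogonal projection onto the matrices in $H$ with identical rows. Thus $C=0$ if $K=M$.

In both cases, $Cg$ is obtained by replacing each entry with its column mean and applying $P$. The projection $P-C$ subtracts the row and column means and adds back the overall mean.

*Lemma 1:* Let $\delta\le1/(8K^2)$, and suppose each pair holds numbers $a_e,b_e\in[-\delta,\delta]$. There is a common rule for drawing $I_e\in[-2,3]$ from $(a_e,b_e)$ and fresh private coins such that the greedy assignment $A$ satisfies

$$\|\mathbb EA-J/K-Pa-Cb\|\le128K^9\delta^2 .$$

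*Proof:* Let $U_e$ be uniform on $[0,1]$. Pair $e$ is *promoted* to index $U_e+2$ with probability $p_e$, is *demoted* to $U_e-2$ with probability $q_e$, and otherwise uses $U_e$. If no pair is moved, the mean assignment is $J/K$.

Let $v_k$ be the $k$th unit row vector with $1/K$ subtracted from every entry. Define linear maps $V,W$ by their action on the unit matrix of $(m,k)$. The map $V$ puts $v_k$ in row $m$ and zero elsewhere. The map $W$ puts zero in row $m$ and $v_k$ in every other row. Then $VJ=WJ=0$.

If $e=(m,k)$ is promoted and no other pair is moved, then $e$ is selected and the rest of the assignment is uniform. The change in the mean is the image of the unit matrix of $e$ under

$$R_1=V-\frac{W}{K-1}.$$

If $K=M$, then $P=\frac{K-1}{K}R_1$. In this case we take $p_e=\delta+\frac{K-1}{K}a_e$ and $q_e=0$.

Suppose $K>M$, so that $P=V$ and $C=(V+W)/M$. If $e$ is demoted and no other pair is moved, then $e$ is never selected. Couple this run with the unperturbed run. They differ only if the unperturbed run selects $e$, which has probability $1/K$. Given that event, let $\pi$ be the probability that another user takes $k$ in the perturbed run. By symmetry, the response to a demotion is

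$$R_2=-\frac{V-\beta W}{K-1},\qquad \beta=\frac{\pi}{M-1}.$$

We bound $\pi$. After the runs separate, each selected pair is uniform among the free pairs other than $e$. When $f$ relays are free, define

$$\phi=\begin{cases}(K-M)/(f-1)&\text{if $k$ is free and $m$ is unmatched,}\\ (K-M)/f&\text{if $k$ is free and $m$ is matched,}\\ 0&\text{if $k$ is taken.}\end{cases}$$

Matching $m$ leaves $\phi$ unchanged. Any other user, when matched, takes a free $k$ with probability $1/f$. Since $(f-1)^2\ge f(f-2)$, the process $\phi$ is a submartingale. It starts at $(K-M)/(K-1)$ or above and ends as the indicator that $k$ is free. So $k$ is taken with probability at most $(M-1)/(K-1)$.

With conditional probability $1/M$, the pair $e$ was the last selection of the unperturbed run, and then $k$ is not taken at all. Therefore

$$\chi:=\frac1{K-1}-\beta\ge\frac1{M(K-1)}.$$

Now $W=-(R_1+(K-1)R_2)/\chi$ and $V=R_1+W/(K-1)$. It follows that $P=c_1R_1+c_2R_2$ and $C=c_3R_1+c_4R_2$ with all $|c_i|\le K^2$. Take

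$$p_e=2K^2\delta+c_1a_e+c_3b_e,\qquad q_e=2K^2\delta+c_2a_e+c_4b_e.$$

In both cases $p_e,q_e\in[0,4K^2\delta]$ and $R_1p+R_2q=Pa+Cb$. Put $\sigma=\sum_e(p_e+q_e)\le8K^4\delta$. The probabilities of the single-move events differ from $p_e$ and $q_e$ by at most $\sigma^2$ in total. Two or more pairs move with probability at most $\sigma^2$. Each entry of the error is thus at most $2\sigma^2$, and there are at most $K^2$ entries. ∎

### B. THE REGULARIZED ASSIGNMENT PROBLEM

Write $\ell_k(x)=\sum_mx_{m,k}$ for the load of relay $k$. The convex hull $\mathcal X$ of the assignments consists of the nonnegative matrices with row sums 1 and loads at most 1. For weights $w_e\in[0,2]$ and $\kappa\in(0,1]$, let

$$x^\kappa=\arg\max_{x\in\mathcal X}\ \langle w,x\rangle-\tfrac\kappa2\|x\|^2 .$$

Equivalently, $x^\kappa\in\mathcal X$ maximizes $\langle w-\kappa x^\kappa,\cdot\rangle$ over $\mathcal X$. Put $G=\sum_ex^\kappa_e(1-x^\kappa_e)$.

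*Lemma 2:*

(a) Every $x\in J/K+H$ satisfies
$$\langle w-\kappa x,\,x^\kappa-x\rangle+6\sum_e(-x_e)_++6\sum_k(\ell_k(x)-1)_+\ \ge\ \kappa\|x-x^\kappa\|^2 .$$

(b) If $w$ has gap at least $\kappa M$, then $x^\kappa$ is an assignment.

(c) If $G\le0.1$, the entries of $x^\kappa$ that are at least $0.9$ form an assignment that is optimal for $w$. All other entries are at most $0.1$.

*Proof:* (a) The entries of $w'=w-\kappa x^\kappa$ lie in $[-1,2]$. Take optimal dual variables $u_m$ and $y_k\ge0$ for $w'$, with slacks $s_{m,k}=u_m+y_k-w'_{m,k}\ge0$.

Some relay has price zero. For $K>M$ this follows from complementary slackness, and for $K=M$ we may shift the dual variables. Hence $u_m\ge-1$. Complementary slackness with an optimal assignment then gives $u_m\le2$ and $y_k\le3$, so $s_e\le6$. By strong duality,

$$\langle w',x^\kappa-x\rangle=\sum_es_ex_e+\sum_ky_k(1-\ell_k(x)).$$

The two penalty terms make the right side nonnegative. Finally, $\langle w-\kappa x,x^\kappa-x\rangle$ exceeds the left side by $\kappa\|x-x^\kappa\|^2$.

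(b) The best assignment $A^*$ still maximizes $\langle w-\kappa A^*,\cdot\rangle$.

(c) We have $G\ge\sum_m(1-\max_kx^\kappa_{m,k})$. So the row maxima are at least $0.9$, lie in distinct columns, and form an assignment $A$ with $\langle x^\kappa,A\rangle>M-1$. Every other assignment shares at most $M-1$ pairs with $A$. Thus $A$ has positive weight in any decomposition of $x^\kappa$ into assignments, and so it maximizes $\langle w',\cdot\rangle$. For every assignment $A'$, this gives $\langle w,A-A'\rangle\ge\kappa\langle x^\kappa,A-A'\rangle\ge0$. ∎

### C. THE POLICY AND ITS REGRET

Each pair has a fixed private offset $o_e\in[0,1]$. Write $w=\theta+o$ and $\hat w=\hat\theta+o$. Let

$$Z=100K,\qquad \rho=Z^{-4},\qquad L=\lceil8\ln n\rceil.$$

After initialization, the policy runs stages $j=0,1,\dots$ until the horizon. Stage $j$ uses

$$\kappa=2^{-j},\qquad Q=Z^{17}/\kappa,\qquad S=Q^{10}L,\qquad B=Q^5S.$$

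Pair $e$ knows its excess count $Y_e=\nu_e-(t-1)/K$. The matrix $Y$ lies in $H$ and is zero after initialization. For a scheduled *magnification* $\lambda_t\in[1,Q]$, define the state at the start of slot $t$ by

$$x(t)=\frac JK+\frac1S\Big(Y-CY+\frac{CY}{\lambda_t}\Big). \tag{2}$$

When $\lambda_t=1$, a pair can read its own entry $x_e=1/K+Y_e/S$. When $\lambda_t=Q$, it can instead estimate the load of its relay by $\hat\ell_e=M/K+MY_e/(QS)$. Indeed, the entries of $C(x-J/K)$ in column $k$ equal $\ell_k(x)/M-1/K$, so (2) gives

$$|\hat\ell_{m,k}-\ell_k(x)|\le M\|x-J/K\|/Q. \tag{3}$$

---

**Algorithm 1** Count steering: the index of pair $e$ in one stage

A *locked* pair uses index 5. In Phases 1–3, a pair is locked if $Y_e\ge SQ^2$. In slot $i=0,\dots,B-1$ of Phase 4, it is locked if

$$x_e\ge1-Z^{-6}+\frac{i}{2K^2S}.$$

An unlocked pair acts as follows, with $\lambda_t=1$ unless stated otherwise. Lemma 1 is applied with $\delta=3KQ^{-4}$, after clipping $a_e$ and $b_e$ to $[-\delta,\delta]$.

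1. **Sample** for $B$ slots, with index $U_e$.
2. **Steer** for $Q^2$ cycles using Lemma 1. Each cycle has four parts of $B$ slots.
   - (a) Use $a_e=Q^{-6}(\hat w_e-\kappa x_e+6\cdot\mathbb 1[x_e<0])$ and $b_e=0$.
   - (b) Raise $\lambda_t$ linearly from 1 to $Q$. Use $a_e=0$ and $b_e=(\lambda_{t+1}/\lambda_t-1)Y_e$.
   - (c) Keep $\lambda_t=Q$. Use $a_e=0$ and $b_e=-6Q^{-5}\mathbb 1[\hat\ell_e>1]$.
   - (d) Lower $\lambda_t$ linearly to 1, with the formulas of (b).
3. **Test** for $B$ slots, using Lemma 1 with $b_e=-a_e=\rho Q^{-5}x_e(1-x_e)$.
4. **Decide** for $B$ slots, with index $U_e$.

---

Being locked is a condition on $\nu_e$ and $t$, and requires no stored flag. Algorithm 1 is therefore an index policy.

*Theorem 2:* There is an absolute constant $c$ such that the following holds for all $2\le M\le K\le n$, with $n$ known to the policy.

(i) With zero offsets, $\mathfrak R(n)\le K^c\Delta^{-17}\ln n$ on every instance with $\Delta>0$.

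(ii) With independent offsets uniform on $[0,n^{-1/35}]$, $\mathfrak R(n)\le K^cn^{34/35}\ln n$ on every instance.

*Proof:* Condition on the offsets.

**Step 1: The good event.** Within a stage, let $\zeta_t$ be $x(t+1)$ minus its conditional mean given the past. The linear map inside the parentheses of (2) is a contraction, so $\|\zeta_t\|\le\sqrt{2M}/S\le K/S$.

Apply Azuma's inequality to each entry and each time interval, and Hoeffding's inequality to each pair and each sample size. With probability at least $1-1/n$, both of the following hold.

- Over any at most $4B$ consecutive slots of a stage, $\|\sum\zeta_t\|\le K^2\sqrt{8BL}/S\le Q^{-2}/2$.
- At all times, $|\hat\theta_e-\theta_e|\le\sqrt{L/\nu_e}$ for every $e$.

We work on this event. Over $4B$ slots, the errors in Lemma 1 change $x$ by at most

$$4B\cdot128K^9\delta^2/S=4608K^{11}Q^{-3}\le Q^{-2}/2.$$

Consequently, as long as there is no locking or clipping,

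$$x(t+1)-x(t)=d_t/B+\text{error}, \tag{4}$$

where the errors over at most $4B$ consecutive slots sum to a matrix of norm at most $Q^{-2}$. Substituting Algorithm 1 into (2) gives the drifts $d_t$.

- In part (a), $d_t=Pg_t/Q$ with $g_t=\hat w-\kappa x(t)+6\cdot\mathbb 1[x(t)<0]$.
- In part (c), $d_t=Pg_t/Q$, where every entry of $g_t$ in column $k$ is $-6$ times the fraction of users $m$ with $\hat\ell_{m,k}>1$.
- In parts (b) and (d), $d_t=0$, because $Cb$ cancels the change of magnification.
- In Phase 3, $d_t=-\rho(P-C)f(x(t))$, where $f(x)_e=x_e(1-x_e)$.
- In Phases 1 and 4, $d_t=0$.

**Step 2: Steering reaches $x^\kappa$.** Consider a stage that begins with $\|Y\|/S\le\sqrt M/500$, as stage 0 does. No pair locks in Phase 1. After that phase, $\|x-x^\kappa\|\le1.01\sqrt M\le K$. Also $\nu_e\ge B/K-KS\ge S$, so from then on $|\hat w_e-w_e|\le Q^{-5}$.

Let a cycle start at $x$ with $D=\|x-x^\kappa\|\le K$. While $x(t)$ is within distance 1 of $x$, we have $\|x(t)-J/K\|\le\|x(t)\|\le3K$, and hence $|Y_e|\le3K\lambda_tS$. So there is no locking or clipping. Moreover, $\|g_t\|\le11K$ in part (a) and $\|g_t\|\le6K$ in part (c). By (4) and induction over the slots, $x(t)$ stays within $r=18K/Q$ of $x$ throughout the cycle.

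The cycle ends within $Q^{-2}$ of $x+P\bar g/Q$, where $\bar g$ is the sum of the averages of $g_t$ over parts (a) and (c). We can write

$$\bar g_{m,k}=w_{m,k}-\kappa x_{m,k}+6\varphi_{m,k}-6\psi_k+\xi_{m,k},$$

with $\varphi_e,\psi_k\in[0,1]$ and $\|\xi\|\le19K/Q$.

We have $\varphi_e=1$ if $x_e<-r$, and $\varphi_e=0$ if $x_e>r$. Since $x^\kappa_e\ge0$,

$$\varphi_e(x^\kappa_e-x_e)\ge(-x_e)_+-r.$$

By (3), every reading $\hat\ell_{m,k}$ in part (c) is within $r'=21K^2/Q$ of $\ell_k(x)$. Since $\ell_k(x^\kappa)\le1$, the same reasoning gives

$$\psi_k(\ell_k(x)-\ell_k(x^\kappa))\ge(\ell_k(x)-1)_+-r'.$$

Lemma 2(a) now yields

$$\langle\bar g,x^\kappa-x\rangle\ge\kappa D^2-6K^2r-6Kr'-19K^2/Q\ge\kappa D^2-250K^3/Q.$$

Because $x-x^\kappa\in H$, the distance $D'$ at the end of the cycle satisfies

$$D'^2\le D^2-\frac2Q\langle\bar g,x^\kappa-x\rangle+\frac{2K}{Q^2}+r^2\le\Big(1-\frac{2\kappa}Q\Big)D^2+\frac{700K^3}{Q^2}.$$

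In particular $D'\le K$, so the argument repeats. Since $\kappa Q=Z^{17}$, after $Q^2$ cycles

$$\|x-x^\kappa\|^2\le K^2e^{-2Z^{17}}+350K^3Z^{-17}\le Z^{-14}.$$

**Step 3: One locked pair certifies the whole assignment.** Within distance $1/2$ of $x^\kappa$, the entries of $f$ are bounded by 1 and are 2-Lipschitz. By (4), the state stays within $2\rho K$ of $x^\kappa$ during Phase 3, with no locking or clipping.

Thus, in Phase 4, up to and including the first slot with a locked pair,

$$\|x-x^\kappa+\rho(P-C)f(x^\kappa)\|\le Z^{-7}+4\rho^2K+2Q^{-2}\le2Z^{-7}. \tag{5}$$

In particular, $\|x-x^\kappa\|\le0.01$.

The matrix $f(x^\kappa)$ is nonnegative and has total $G$. Its sums over the row and over the column of $e$ are each at most $2(1-x^\kappa_e)$. Hence

$$\big((P-C)f(x^\kappa)\big)_e\ge G/K^2-2(1-x^\kappa_e).$$

Together with (5), this shows that *every* pair satisfies

$$1-x_e\ge(1-2\rho)(1-x^\kappa_e)+\rho G/K^2-2Z^{-7}\ge\rho G/K^2-2Z^{-7}.$$

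If any pair locks, then $G\le2K^2/Z^2<0.1$, and Lemma 2(c) supplies an assignment $A^*$ that is optimal for $w$. Conversely, if $x^\kappa$ is an assignment, then $f(x^\kappa)=0$, and (5) forces locking in the first slot of Phase 4.

If no pair locks, the stage ends with $\|Y\|/S\le2\sqrt M$. The next stage multiplies $S$ by 1024, so it satisfies the hypothesis of Step 2.

**Step 4: Locking spreads to exactly $A^*$ and is permanent.** At the first locking time, the pairs of $A^*$ have $x_e\ge0.89$ and all other pairs have $x_e\le0.11$. The threshold is then at most $1.01$, so this time is within the first $K^2S$ slots of Phase 4.

Suppose the locked pairs are $u$ members of $A^*$, with $1\le u<M$. They are selected, and they remain locked because their entries rise faster than the threshold. The remaining users receive a uniform assignment to the remaining relays. Each unlocked member of $A^*$ therefore has drift

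$$\frac1S\Big(\frac1{K-u}-\frac1K\Big)\ge\frac1{K^2S}$$

per slot, and no pair outside $A^*$ has a larger drift.

By the noise bound of Step 1, each member of $A^*$ stays more than $1/2$ above every outside pair until it locks. So no outside pair locks before or together with the last member. The displayed drift is at least twice the slope of the threshold. Hence all of $A^*$ is locked after at most $K^2S$ further slots.

From then on $A^*$ is selected in every slot of the stage. Its pairs gain at least $1/2$ in $Y$ per slot and finish the stage with $Y_e\ge B/4$. This exceeds the next stage's threshold $2^{12}SQ^2$ for Phases 1–3. It also exceeds that stage's initial Phase 4 threshold, which then rises more slowly than they do. By induction, they remain locked in all later stages.

When the last member locks, every outside pair is below the current threshold and has $Y_e\le2S$. Its excess only decreases afterwards, and all thresholds of later stages exceed $2S$. So it never locks.

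**Step 5: Regret.** Suppose $w$ has gap at least $\varepsilon$, where $0<\varepsilon\le M$. By Lemma 2(b), locking occurs no later than the first stage with $\kappa\le\varepsilon/M$. That stage has $Q\le2MZ^{17}/\varepsilon$, and a stage lasts $(4Q^2+3)Q^{15}L$ slots. Thus, with probability at least $1-1/n$, the policy plays a $w$-optimal assignment in all but $K^{O(1)}\varepsilon^{-17}\ln n$ slots. Each slot costs at most $M$, which proves (i).

For (ii), put $\sigma=n^{-1/35}$ and $\varepsilon=\sigma^2$, and use the isolation argument of [14]. Fix all offsets except $o_e$. The best value of an assignment containing $e$, minus the best value of one avoiding $e$, equals $o_e$ plus a constant. It lies in $(-\varepsilon,\varepsilon)$ with probability at most $2\sigma$.

A gap below $\varepsilon$ requires this event for some $e$, so it has probability at most $2K^2\sigma$. A $w$-optimal assignment loses at most $M\sigma$ per slot under $\theta$. Therefore

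$$\mathfrak R(n)\le K^{O(1)}\sigma^{-34}\ln n+Mn(\sigma+2K^2\sigma+1/n),$$

which proves (ii). ∎

## VI. PERFORMANCE EVALUATION

### A. OVERHEAD ANALYSIS

Algorithm 1 uses the timers and the $M$ announcements per slot of [1]. Each pair stores its mean and count, and for Theorem 2(ii) also one random offset. No user runs a matching solver, transmits an estimate, or remembers announcements from earlier slots.

### B. LIMITATIONS

The power of $K$ in Theorem 2 is in the hundreds, and we do not claim that its other exponents are optimal. The construction is not a practical replacement for UCB, and we report no simulations. It needs the horizon, stationary rewards and the ideal timers assumed in [1].

Theorem 1 needs a common index function and independent seeds. Perturbations shared among the pairs of one user, as in [7], fall outside its scope.

## VII. CONCLUSIONS

Among optimistic per-pair indices, DSMU-MAB has the best possible worst-case throughput ratio as $M$ grows, namely $1/2$. Greedy matching and local information alone do not force this loss. With a known horizon, a different index built from the same statistics has sublinear regret against the maximum-weight matching on every stationary instance. Its unperturbed version has logarithmic regret when that matching is unique. It remains open whether an index policy can attain regret of order $\sqrt n$ with polynomial dependence on $K$.
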